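# A Short Proof of the R-Superlinear Convergence of the Positive Barzilai–Borwein-Like Method in Two Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract** Dai, Al-Baali, and Yang studied the gradient method whose stepsize is the geometric mean of the two Barzilai–Borwein (BB) stepsizes. Their main theorem asserts R-superlinear convergence for two-dimensional strictly convex quadratics, provided that the first two gradients have nonzero components along both eigenvectors and satisfy a further inequality. We give a short proof based on the mean value theorem and a comparison of signs. The proof also shows that the inequality can be dropped: for distinct eigenvalues and nonzero initial components, the convergence is R-superlinear except in one explicit configuration, where it is linear.

**Keywords** Gradient method • Barzilai–Borwein stepsize • Quadratic function • R-superlinear convergence • Difference equation

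## 1 Introduction

Let $A\in R^{n\times n}$ be symmetric positive definite, let $\mathbf b\in R^n$, and consider the problem

$$\min f(\mathbf x)=\tfrac12\mathbf x^TA\mathbf x-\mathbf b^T\mathbf x. \tag{1}$$

With $\mathbf g_k=\nabla f(\mathbf x_k)$, a gradient method for (1) has the form

$$\mathbf x_{k+1}=\mathbf x_k-\alpha_k\mathbf g_k. \tag{2}$$

Barzilai and Borwein [1] computed the stepsize from the differences $\mathbf s_{k-1}=\mathbf x_k-\mathbf x_{k-1}$ and $\mathbf y_{k-1}=\mathbf g_k-\mathbf g_{k-1}$ by either of the rules

$$\alpha_k^{BB1}=\frac{\mathbf s_{k-1}^T\mathbf s_{k-1}}{\mathbf s_{k-1}^T\mathbf y_{k-1}},\qquad \alpha_k^{BB2}=\frac{\mathbf s_{k-1}^T\mathbf y_{k-1}}{\mathbf y_{k-1}^T\mathbf y_{k-1}}. \tag{3}$$

They obtained an R-superlinear convergence result for $n=2$. Dai [2] refined their analysis and separated the generic superlinear case from an exceptional linear one. For any $n$, the BB method converges (Raydan [10]) at an R-linear rate (Dai and Liao [5]). Recent work on when the rate is superlinear includes Gu [6] for $n=3$ and the counterexamples of Li, Jiang, and Hong [8] for $n\ge4$.

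Since the stepsizes (3) can be negative for nonconvex functions, Dai, Al-Baali, and Yang [3] investigated their geometric mean

$$\alpha_k=\frac{\|\mathbf s_{k-1}\|}{\|\mathbf y_{k-1}\|}, \tag{4}$$

where $\|\cdot\|$ is the Euclidean norm. After a gradient step on (1), this formula becomes

$$\alpha_k=\frac{\|\mathbf g_{k-1}\|}{\|A\mathbf g_{k-1}\|}. \tag{5}$$

As in the analysis of [3], we regard $\mathbf x_1$ and $\mathbf x_2$ as given and use (2) and (5) for all $k\ge2$. We call this method (5).

The main theorem of [3], Theorem 1.2.6, states that the method is R-superlinearly convergent for $n=2$, that is, $\|\mathbf g_k\|^{1/k}\to0$, under two assumptions. The first is that $\mathbf g_1$ and $\mathbf g_2$ have nonzero components along both eigenvectors. The second is that a complex number $\xi_2$ formed from these gradients satisfies $|\xi_2|>2\log\frac{\lambda+1}2$, where $\lambda$ is the condition number of $A$ (see (16) below). Whether the second assumption can be removed was left open in [3].

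Dai, Huang, and Liu [4] applied the same technique to convex combinations of the stepsizes (3), which include (4), under the stronger assumption $|\xi_2|>8\log\lambda$. Li, Zhang, and Xia [9] deduced from [4] a result for another family of stepsizes. The proofs in [3, 4] treat the logarithm of the ratio of the gradient components as a solution of a perturbed linear recurrence, and they need the initial data to dominate the perturbation.

The purpose of this paper is to give a simpler proof. We follow the ratio of the two *factors* by which a step multiplies the gradient components. Its logarithm satisfies a homogeneous recurrence, so there is no perturbation to dominate, and one comparison of signs yields both growth and oscillation. Keeping the first assumption, we obtain for $\lambda>1$ a necessary and sufficient condition for R-superlinear convergence. The theorem of [3] is an immediate consequence.

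Section 2.1 derives the recurrence, and Section 2.2 proves the convergence theorem. These two subsections contain the whole proof and rely on no result from the literature. Section 2.3 compares the argument with the earlier ones and, as a supplement, determines the order of convergence. Section 3 concludes the paper.

## 2 Analysis of Method (5) in Two Dimensions

### 2.1 Some Basic Relations for Method (5)

The method is unaffected by translations, rotations, and multiplication of $f$ by a positive constant. For $n=2$ we may therefore take

$$A=\begin{bmatrix}1&0\\0&\lambda\end{bmatrix},\qquad \mathbf b=\mathbf 0,\qquad\lambda\ge1. \tag{6}$$

If $\lambda=1$, then $\alpha_2=1$ and the method terminates with $\mathbf g_3=\mathbf 0$. From now on, let $\lambda>1$. Write $\mathbf g_k=(g_k^{(1)},g_k^{(2)})^T$ and assume that

$$g_1^{(i)}\ne0,\qquad g_2^{(i)}\ne0,\qquad i=1,2. \tag{7}$$

With $q_k=(g_k^{(1)}/g_k^{(2)})^2$, formula (5) reads

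$$\alpha_k^2=\frac{1+q_{k-1}}{\lambda^2+q_{k-1}},\qquad\text{or equivalently}\qquad q_{k-1}=\frac{\lambda^2\alpha_k^2-1}{1-\alpha_k^2}. \tag{8}$$

Since $\mathbf g_{k+1}=(I-\alpha_kA)\mathbf g_k$, induction shows that no gradient component vanishes and that, for all $k\ge2$, we have $\alpha_k\in(1/\lambda,1)$ and

$$|g_{k+1}^{(1)}|=(1-\alpha_k)|g_k^{(1)}|,\qquad |g_{k+1}^{(2)}|=(\lambda\alpha_k-1)|g_k^{(2)}|. \tag{9}$$

For $\alpha\in(1/\lambda,1)$, define

$$D(\alpha)=\log\frac{\lambda\alpha-1}{1-\alpha},\qquad U(\alpha)=\frac12\log\frac{\lambda^2\alpha^2-1}{1-\alpha^2}, \tag{10}$$

and put $d_k=D(\alpha_k)$. By (8), $U(\alpha_{k+1})=\frac12\log q_k$, so (9) gives

$$U(\alpha_{k+2})-U(\alpha_{k+1})=-d_k,\qquad k\ge2. \tag{11}$$

**Lemma 2.1** *Let $\rho=1+\frac{2\sqrt\lambda}{\lambda+1}$. For every $k\ge2$ there is a number $a_k\ge\rho$ such that*

$$d_{k+2}=d_{k+1}-a_kd_k. \tag{12}$$

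*Proof.* We have

$$D'(\alpha)=\frac{\lambda-1}{(\lambda\alpha-1)(1-\alpha)},\qquad U'(\alpha)=\frac{(\lambda^2-1)\alpha}{(\lambda^2\alpha^2-1)(1-\alpha^2)}>0,$$

and hence

$$\frac{D'(\alpha)}{U'(\alpha)}=\frac{(\lambda\alpha+1)(1+\alpha)}{(\lambda+1)\alpha}=1+\frac{\lambda\alpha+1/\alpha}{\lambda+1}\ge\rho .$$

By Cauchy's mean value theorem, $d_{k+2}-d_{k+1}=a_k\,[U(\alpha_{k+2})-U(\alpha_{k+1})]$ for some $a_k\ge\rho$. (If the two stepsizes coincide, take $a_k=\rho$.) Now apply (11). □

### 2.2 R-Superlinear Convergence of Method (5)

Because $\rho>1$, every nonzero term of $\{d_k\}$ is soon followed by a term of opposite sign and larger modulus.

**Lemma 2.2** *If $k\ge2$ and $d_k\ne0$, then $d_l/d_k\le-\rho$ for $l=k+2$ or $l=k+3$.*

*Proof.* Let $r=d_{k+1}/d_k$. Two applications of (12) give

$$\frac{d_{k+2}}{d_k}=-a_k+r,\qquad \frac{d_{k+3}}{d_k}=-a_k-(a_{k+1}-1)r.$$

Take $l=k+2$ if $r\le0$, and $l=k+3$ otherwise. □

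**Theorem 2.3** *Apply method (5) to (6) with $\lambda>1$, and assume (7). If*

$$q_1=q_2=q_*,\qquad\text{where } q_*=\frac{3\lambda+1}{\lambda+3}, \tag{13}$$

*then $\|\mathbf g_{k+1}\|=\frac{\lambda-1}{\lambda+1}\|\mathbf g_k\|$ for all $k\ge2$. In every other case, $\delta=\max\{|d_2|,|d_3|\}$ is positive,*

$$\|\mathbf g_{k+6}\|\le\lambda^6\exp\left(-\delta\rho^{\,k/3-1}\right)\|\mathbf g_k\|\qquad\text{for all }k\ge2, \tag{14}$$

*and $\|\mathbf g_k\|$ converges to zero R-superlinearly.*

*Proof.* The equation $d_k=0$ means that $\alpha_k=\frac2{\lambda+1}$, or, by (8), that $q_{k-1}=q_*$. Thus (13) is equivalent to $\delta=0$. In that case all $d_k$ vanish by (12), and both factors in (9) equal $\frac{\lambda-1}{\lambda+1}$.

Let $\delta>0$, and choose $k_0\in\{2,3\}$ with $|d_{k_0}|=\delta$. Repeated use of Lemma 2.2 gives indices $k_0<k_1<\cdots$, with gaps at most three, such that the $d_{k_j}$ alternate in sign and $|d_{k_j}|\ge\delta\rho^j$.

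Given $k\ge2$, take the first $j$ with $k_j\ge k$. Then $k_{j+1}\le k+5$, and $j\ge k/3-1$ because $k_j\le3j+3$. So, with $L=\delta\rho^{\,k/3-1}$, one of $d_k,\dots,d_{k+5}$ is at least $L$ and another is at most $-L$.

Both factors in (9) are less than $\lambda$. By the definition of $d_i$, they therefore also satisfy

$$1-\alpha_i\le\lambda e^{-d_i},\qquad \lambda\alpha_i-1\le\lambda e^{d_i}. \tag{15}$$

Hence, in the six steps from $\mathbf g_k$ to $\mathbf g_{k+6}$, the modulus of each component is multiplied once by at most $\lambda e^{-L}$ and five times by at most $\lambda$. This proves (14).

By (14), $\|\mathbf g_{k+6}\|/\|\mathbf g_k\|\to0$. It follows that $\|\mathbf g_k\|=O(\varepsilon^k)$ for every $\varepsilon>0$, that is, $\|\mathbf g_k\|^{1/k}\to0$. □

**Corollary 2.4** (Theorem 1.2.6 of [3]) *Apply method (5) to (6), and assume (7). Let $\gamma=(1\pm\sqrt7\,\mathrm i)/2$ and $\xi_2=\log q_2+(\gamma-1)\log q_1$. If*

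$$|\xi_2|>2\log\frac{\lambda+1}2, \tag{16}$$

*then $\|\mathbf g_k\|$ converges to zero R-superlinearly.*

*Proof.* For $\lambda=1$ the method terminates. For $\lambda>1$ we have $q_*>1$ and $\frac{\lambda+1}2-q_*=\frac{(\lambda-1)^2}{2(\lambda+3)}>0$. So (13) would give $|\xi_2|=\sqrt2\log q_*<2\log\frac{\lambda+1}2$, contrary to (16). Theorem 2.3 now applies. □

### 2.3 Some Discussions

Several ingredients above come from earlier work. The use of logarithmic component ratios goes back to [1, 2], and (13) is the analogue of the exceptional case for the BB method in [2]. The constant $\rho$ already occurs in relation (34) of [3]. It is obtained there through three lemmas, for a recurrence with a constant term, and is then set aside. The two cases in Lemma 2.2 are adapted from the proof of Lemma 1.2.5 in [3] (see also Lemma 2 in [4]), where they produce both signs after growth has been established separately. Equations of the form (12) are also classical in oscillation theory; see, for example, [7].

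The simplification comes from the choice of $d_k$. Since (12) is homogeneous and $a_k\ge\rho>1$, the sign comparison can be iterated from any nonzero value and proves the growth by itself. The complex auxiliary sequence of [3, 4], its growth lemma, the perturbation bounds, and the threshold on the initial data are then unnecessary.

The new proof also closes a gap. The proof of Lemma 1.2.4 in [3] takes $|\gamma|$ to be $2$, whereas $|\gamma|=\sqrt2$. With the correct modulus, which is the one used in [4], that argument gives

$$|\xi_{k+1}|\ge\sqrt2\,|\xi_k|-2\log\frac{\lambda+1}2,\qquad\text{where }\xi_k=\log q_k+(\gamma-1)\log q_{k-1}.$$

This inequality forces growth only when $|\xi_2|$ exceeds $1+\sqrt2$ times the threshold in (16). Corollary 2.4 shows that the theorem is nevertheless true with its stated threshold.

The same slip affects the five-step estimate (46) in the proof in [3], whose exponent is of order $2^k$. The following supplement shows that the correct order is $2^{k/2}$. Its proof borrows the complex linear combination of [3]. A similar normalization by $2^{k/2}$ is used by Xu [11] for a regularized BB method.

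**Proposition 2.5** *Assume that $\lambda>1$, that (7) holds, and that (13) fails. Then there are constants $c,C>0$, depending on $\lambda$ and the starting points, such that for all large $k$,*

$$\|\mathbf g_{k+5}\|\le e^{-c\,2^{k/2}}\|\mathbf g_k\|\qquad\text{and}\qquad e^{-C\,2^{k/2}}\le\|\mathbf g_k\|\le e^{-c\,2^{k/2}}. \tag{17}$$

*Proof.* The function $2U(\alpha)-D(\alpha)=\log\frac{\lambda\alpha+1}{\alpha+1}$ takes values in $(0,\log\lambda)$. Put $z_k=d_{k+1}+(\gamma-1)d_k$. From $\gamma^2-\gamma+2=0$ and (11), we get

$$|z_{k+1}-\gamma z_k|=|d_{k+2}-d_{k+1}+2d_k|\le\log\lambda .$$

Summing a geometric series shows that $z_k/\gamma^k$ has a limit $\zeta$ and that $|z_k-\zeta\gamma^k|\le(\log\lambda)/(\sqrt2-1)$. By the proof of Theorem 2.3, $|\operatorname{Im}z_k|=\frac{\sqrt7}2|d_k|$ is unbounded, so $\zeta\ne0$. Thus there are $c_1,C_1>0$ such that, for all large $k$,

$$c_12^{k/2}\le\max\{|d_k|,|d_{k+1}|\}\le C_12^{k/2}. \tag{18}$$

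By Lemma 2.2, one of $d_k,\dots,d_{k+4}$ is then at least $c_12^{k/2}$ and another is at most $-c_12^{k/2}$. As before, (15) yields

$$\|\mathbf g_{k+5}\|\le\lambda^5\exp(-c_12^{k/2})\|\mathbf g_k\|.$$

Since $\|\mathbf g_k\|\to0$, both upper bounds in (17) follow for a sufficiently small $c$.

For the lower bound, the two factors in (9) can be written as

$$1-\alpha_k=\frac{\lambda-1}{\lambda+e^{d_k}},\qquad \lambda\alpha_k-1=\frac{\lambda-1}{\lambda e^{-d_k}+1}.$$

Hence $\|\mathbf g_{k+1}\|\ge\frac{\lambda-1}{\lambda+1}e^{-|d_k|}\|\mathbf g_k\|$. Multiply these inequalities and note that $\sum_{i=2}^{k-1}|d_i|=O(2^{k/2})$ by (18). □

Two remarks concern the initialization. First, suppose that $\lambda>1$, that both components of $\mathbf g_1$ are nonzero, and that $\mathbf x_2$ comes from an exact steepest descent step. Then $\mathbf g_2$ is nonzero and orthogonal to $\mathbf g_1$, so (7) holds and $q_1q_2=1$. Since $q_*>1$, the exceptional case (13) never occurs with this start.

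Second, one might compute $\alpha_2$ from (4) with a vector $\mathbf s_1$ that is not parallel to $\mathbf g_1$. Because $\mathbf g_1$ enters method (5) only through $\alpha_2$, Theorem 2.3 then holds with $\mathbf s_1$ in place of $\mathbf g_1$ in (7) and in the definition of $q_1$.

## 3 Concluding Remarks

We have derived the two-dimensional convergence theorem of Dai, Al-Baali, and Yang from the recurrence $d_{k+2}=d_{k+1}-a_kd_k$ with $a_k\ge\rho>1$. The same argument answers their question about assumption (16). For $\lambda>1$ and under (7), that assumption cannot be deleted outright, but it can be replaced by the necessary and sufficient condition that $q_1$ and $q_2$ are not both equal to $(3\lambda+1)/(\lambda+3)$. Under this condition the R-order of convergence is exactly $\sqrt2$.
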